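# Sharp Approximation Rates for Geometrically Rescaled Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Polynomial Additive Models (SPAM) take the $l$-th root of every feature before forming interactions of order $l$. This *geometric rescaling* was introduced to keep interactions on a common scale, but it also changes what the model can approximate. We determine the change exactly, up to constants. On the unit cube, the rescaled model of degree $k$ approximates only positively homogeneous functions plus constants, and its worst-case error on the Lipschitz ones is $\Theta(1/\log k)$. Appending one constant feature makes it universal. With $d\ge2$ features, its worst-case error on Lipschitz functions is then
$$\Theta\Big(k^{-\frac{2d+2}{3d+1}}\Big)\ \text{ in } L^p\ (1\le p<\infty),\qquad \Theta\Big(k^{-\frac{2d+2}{3d+1}}(\log k)^{\frac{d-1}{6d+2}}\Big)\ \text{ in } L^\infty .$$
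These rates are arithmetic in origin. The exponents of the model's monomials are Farey points, which cluster along rational lines, and the clustering makes them strictly better than an evenly spaced grid of the same size.

## 1 Introduction

The degree of a polynomial model controls both its accuracy and the size of the interactions that a user has to read. For ordinary polynomials the relation is classical: degree $k$ gives worst-case error $\Theta(1/k)$ on Lipschitz functions. Dubey et al. (2022) made such models practical through low-rank decompositions, and justified them by the Stone–Weierstrass theorem.

However, the model they train, SPAM-Linear, is not an ordinary polynomial. It replaces $x_ix_j$ by $\sqrt{x_ix_j}$, and similarly at every order. Their universality statement (their Proposition 2) concerns the model before this replacement. We therefore ask: *what does a rescaled polynomial of degree $k$ approximate, and how well?*

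Our contributions are:

1. We identify the closure of the rescaled model. Even inside this closure, error $\varepsilon$ requires degree $e^{\Theta(1/\varepsilon)}$, already for the pairwise interaction $\min(x_1,x_2)$ (Theorem 1).
2. Our main result gives matching upper and lower bounds for the model with a constant feature, in every dimension $d\ge 2$ and every $L^p$ norm, including the power of the logarithm (Theorem 2).
3. We show that this rate is polynomially better than that of any single order, and than that of an evenly spaced grid with equally many exponents (Proposition 2).

## 2 Related Work

**Interpretable Models with Fractional Powers.** Lumadjeng et al. (2026) build interpretable classifiers from signomials with learned real exponents, and prove density on compact subsets of the open orthant. Calafiore et al. (2019) prove universality for differences of log-sum-exp networks. Bamberger et al. (2023) study positively homogeneous targets for ReLU networks. In our problem the degree prescribes the exponents, features may vanish, and we seek the exact rate.

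**Müntz Approximation.** Newman (1974) showed that monomials $1,x^{\lambda_1},\dots,x^{\lambda_m}$ approximate Lipschitz functions on $[0,1]$ with worst-case error of order
$$\max_{\operatorname{Re}z=1}\Big|\frac1z\prod_j\frac{z-\lambda_j}{z+\lambda_j}\Big|.$$
This settles our main problem for $d=1$, with rate $1/k$. For $d\ge2$, applying it coordinatewise to a product grid of denominator $k$ gives only $O(k^{-1/2})$. The multivariate results of Ogawa and Kitahara (1987) and Kroó (1994) concern density. We know of no earlier sharp rate for the non-product exponent sets studied here. The logarithm in Theorem 1 parallels polynomial approximation with weight $e^{-|x|}$ (Lubinsky, 2006; Bizeul and Klartag, 2025), which also leads to holomorphic functions on a strip.

**Zero Estimates.** Schwarz lemmas for well-spaced real zeros come from transcendence theory (Masser, 1978), and Yomdin (2011) proved a Remez inequality for discrete sets. Our Lemma 4 is in this spirit, but allows approximate zeros of high multiplicity. It uses the principle of Donnelly and Fefferman (1988) that an analytic function grows slowly on most small cubes. Lemma 5 follows the use of Minkowski's theorem to cover lattice points by subspaces (Bárány et al., 2001).

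## 3 Geometrically Rescaled Polynomials

**Setup and Notation.** As in the experiments of Dubey et al. (2022), features lie in $\mathcal X=[0,1]^d$. We fix $d\ge2$ and let $k\to\infty$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $p$. For vectors, $|\cdot|$ is the maximum norm, and $x^z=\prod_jx_j^{z_j}$. Let $\mathrm{Lip}$ be the set of 1-Lipschitz functions on $\mathcal X$. We write $\operatorname{dist}_p$ for distance in $L^p(\mathcal X)$, and
$$\mathcal E_p(\mathcal V)=\sup_{f\in\mathrm{Lip}}\operatorname{dist}_p(f,\mathcal V).$$
A function is *homogeneous* if $f(tx)=tf(x)$ for $t\ge0$. Homogeneous functions on $\mathcal X$ extend to the orthant with the same Lipschitz constant.

**Motivation.** SPAM-Linear of degree $k$ is
$$P(x)=b+\sum_{l=1}^k\sum_{i=1}^{r_l}\lambda_{li}\,\langle u_{li},x^{1/l}\rangle^l ,\tag{1}$$
with roots taken coordinatewise. Let $\mathcal S_k$ be the set of these functions. Ranks and weights are unrestricted, so our lower bounds hold at every rank. Let $\mathcal V_k$ be the same model applied to the input $(1,x_1,\dots,x_d)$. For ordinary polynomials the extra feature is redundant. After rescaling it is essential.

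### 3.1 Rescaled Polynomials as Müntz Spaces

The *Farey points* of order $k$ are
$$\Lambda_k=\{a/q:\ a\in\mathbb Z_{\ge0}^d,\ 1\le q\le k,\ |a|_1\le q\}.$$
There are $\asymp k^{d+1}$ of them.

**Proposition 1.** *We have $\mathcal V_k=\operatorname{span}\{x^\alpha:\alpha\in\Lambda_k\}$ and $\mathcal S_k=\operatorname{span}\{x^\alpha:\alpha\in\Lambda_k,\ |\alpha|_1\in\{0,1\}\}$. Every element of $\mathcal S_k$ is a constant plus a homogeneous function. In particular, $\operatorname{dist}_\infty(x_1x_2,\mathcal S_k)\ge1/8$ for every $k$.*

### 3.2 Approximation Guarantees

All proofs appear in Appendix A. We begin with the model as it was defined.

**Theorem 1.** *The following holds, with the supremum taken over homogeneous $f\in\mathrm{Lip}$:*
$$\sup_f\operatorname{dist}_\infty(f,\mathcal S_k)\ \asymp\ \operatorname{dist}_\infty\big(\min(x_1,x_2),\mathcal S_k\big)\ \asymp\ \frac1{\log k}.$$

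The uniform closure of $\bigcup_k\mathcal S_k$ therefore consists exactly of the continuous homogeneous functions plus constants. A constant feature removes both this restriction and the exponential cost.

**Theorem 2.** *Let $\gamma=\frac{d+1}{3d+1}$. Then*
$$\mathcal E_p(\mathcal V_k)\asymp k^{-2\gamma}\quad(1\le p<\infty),\qquad \mathcal E_\infty(\mathcal V_k)\asymp k^{-2\gamma}(\log k)^{\frac12-\gamma}.$$

For two features, the uniform rate is $k^{-6/7}(\log k)^{1/14}$.

Informally, the exponent balances two effects. A rational line of height $H$ carries about $k^2/H$ Farey points, enough to resolve frequency $k/\sqrt H$ in its own direction. Covering all such lines takes about $H^{(d+1)/(d-1)}$ hyperplanes, and a target must spend one unit of frequency to evade each. The two quantities agree at frequency $k^{2\gamma}$. The next result shows that the clustering is necessary.

**Proposition 2.** *If $M\ge1$ and $Z\subset[0,1]^d$ is $1/M$-separated, then $\mathcal E_p(\operatorname{span}\{x^\alpha:\alpha\in Z\})\ge cM^{-1/2}$ for $1\le p\le\infty$.*

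Thus the terms of order $k$ alone have error at least $ck^{-1/2}$. A uniform grid with as many points as $\Lambda_k$ has error at least $ck^{-(d+1)/(2d)}$. Both are polynomially worse than Theorem 2 for every $d\ge2$.

## 4 Discussion and Conclusion

Geometric rescaling changes the degree needed for error $\varepsilon$. Ordinary polynomials need degree of order $1/\varepsilon$. Rescaled polynomials need $e^{\Theta(1/\varepsilon)}$ in the uniform norm, on the Lipschitz targets that they can reach at all. With a constant feature they reach every continuous target, and for Lipschitz targets they need degree of order $\varepsilon^{-(3d+1)/(2d+2)}$ in $L^p$, $p<\infty$. This supports appending a constant feature whenever the rescaling is used.

Proposition 1 applies at the small degrees used in practice. The rates, however, are asymptotic in $k$ with $d$ fixed, and the upper bounds do not limit the size of the weights. We do not treat SPAM-Neural, whose feature maps are learned. Rates under rank or norm constraints are a natural next question.

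## A Deferred Proofs

Let $\mathbb H=\{\operatorname{Re}z>0\}$. We allow complex coefficients in $\mathcal S_k$ and $\mathcal V_k$, which does not change distances to real targets. Two reductions are used in both theorems.

**Duality.** Let $\mu$ be a measure on $\mathcal X$ of total variation at most 1 that annihilates $\mathcal V$. Its *transform* $F(z)=\int x^z\,d\mu$ is holomorphic and bounded by 1 on $\mathbb H^d$. By the Hahn–Banach theorem, $\operatorname{dist}_\infty(x^z,\mathcal V)$ is the supremum of $|F(z)|$ over such $\mu$.

**Anchoring.** By inclusion–exclusion, $f=\sum_{S\subset[d]}f_S$, where
$$f_S(x)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f(x_{S'},0).$$
The term $f_\emptyset$ is constant. For $f\in\mathrm{Lip}$, every other $f_S$ is $C$-Lipschitz, depends only on $x_S$, and is *anchored*: $|f_S(x)|\le C\min_{j\in S}x_j$. If $f$ is homogeneous, so is $f_S$.

### A.1 Proof of Proposition 1

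The $l$-th powers of linear forms span all forms of degree $l$. Hence the terms of order $l$ in (1) span the monomials $x^{a/l}$ with $|a|_1=l$, or with $|a|_1\le l$ when a constant feature is present. An element of $\mathcal S_k$ is affine in $t$ on the diagonal $x=t\mathbf 1$, and the best affine approximation of $t^2$ on $[0,1]$ has error $1/8$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** We may assume that $f$ is anchored and depends on $d\ge2$ variables, since homogeneous functions of one variable are linear. Let $\Sigma=\{s\in\mathbb R^d:\sum s_j=0\}$ and $R=\epsilon\log k$. We claim that, for small enough $\epsilon$,
$$\operatorname{dist}_\infty(x^{\mathbf 1/d+iy},\mathcal S_k)\le Ce^{-c\sqrt k}\qquad(y\in\Sigma,\ |y|\le2R).\tag{2}$$

Restrict a transform $F$ to $\sum z_j=1$, with coordinates $z_1,\dots,z_{d-1}$ in the strip $0<\operatorname{Re}z_j<1/(d-1)$. It vanishes whenever all coordinates are multiples of $1/k$. Map each strip conformally to the unit disc by $z_j\mapsto w_j$, with $1/d\mapsto0$. At least $ck$ multiples of $1/k$ land in $|w_j|\le1/16$, so Lemma 1 gives $|F|\le Ce^{-ck}$ for $|w|\le1/16$. The three-circles theorem on complex lines through 0 then gives $|F|\le C e^{-ck(1-|w|)}$ on the polydisc. At $z_j=1/d+iy_j$ we have $1-|w_j|\ge ce^{-\pi(d-1)|y_j|}$. This proves (2).

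Fix a nonzero Schwartz function $\psi\ge0$ on $\Sigma$ with Fourier transform supported in $|y|\le1$. Let $\kappa$ be the probability density proportional to $\psi(Rs)e^{-|s|_2^2}$, and let $f_R(x)=\int_\Sigma f(xe^{-s})\kappa(s)\,ds$. On $\mathcal X$,
$$|f-f_R|\le C\int|s|e^{|s|}\kappa(s)\,ds\le C/R.$$
Since $f$ is anchored, $g(s)=f(e^s)$ satisfies $|g(s)|\le Ce^{-c|s|}$ on $\Sigma$, so $|\hat g|\le C$. Homogeneity and Fourier inversion give
$$f_R(x)=(2\pi)^{1-d}\int_\Sigma\hat g(y)\hat\kappa(y)\,x^{\mathbf 1/d+iy}\,dy .$$
Here $|\hat\kappa|\le1$. Also, $\hat\kappa$ is a bounded multiple of the convolution of $\hat\psi(\cdot/R)$ with a Gaussian, so $\int_{|y|>2R}|\hat\kappa|\le C/R$. Together with (2), this gives $\operatorname{dist}_\infty(f,\mathcal S_k)\le C/R$.

**Lower bound.** Let $P\in\mathcal S_k$ be within $\varepsilon$ of $\min(x_1,x_2)$. Then $|P(0)|\le\varepsilon$. By homogeneity, evaluating at $(e^{s/2},e^{-s/2},0,\dots,0)$ gives
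$$\Big|e^{-|s|/2}-\sum_\lambda c_\lambda e^{\lambda s}\Big|\le2\varepsilon e^{|s|/2}\qquad(s\in\mathbb R),\tag{3}$$
with at most $k^2$ exponents $\lambda\in[-\frac12,\frac12]$.

Put $\omega(z)=e^{-i\pi z/2}$ and
$$\mathcal B(z)=\prod_\lambda\frac{\omega(z)-\omega(\lambda)}{\omega(z)+\overline{\omega(\lambda)}} .$$
On $|\operatorname{Re}z|\le1$, each factor has modulus at most 1 and is within $C/|\omega(z)|$ of 1. Hence $|\mathcal B(z)-1|\le Ck^2e^{-\pi\operatorname{Im}z/2}$.

Let $R=2\log k$, let $\chi$ be a smooth probability density supported in $[1,2]$, and define
$$\phi(s)=Re^{-s^2}\int\chi(t)e^{-iRts}dt,\qquad\Phi(z)=\int e^{zs}\phi(s)\,ds=R\sqrt\pi\int\chi(t)e^{(z-iRt)^2/4}dt .$$
On each vertical line in the strip, $(\mathcal B-1)\Phi$ has $L^1$ norm at most $Ck^2Re^{-\pi R/2}\le C/k$. By Laplace inversion, it is the two-sided Laplace transform of a function $\tilde\phi$ with $|\tilde\phi(s)|\le Ce^{-|s|}/k$.

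The function $\phi+\tilde\phi$ annihilates every $e^{\lambda s}$, and $\int e^{|s|/2}|\phi+\tilde\phi|\le C$. Since $\Phi(iy)\ge0$ has mass $\asymp R$ on $|y|\le3R$,
$$\int e^{-|s|/2}\phi(s)\,ds=\frac1{2\pi}\int\frac{\Phi(iy)}{y^2+1/4}\,dy\ge\frac cR .$$
Integrating the difference in (3) against $\phi+\tilde\phi$ gives $C\varepsilon\ge c/R-C/k$. ∎

### A.3 Proof of Theorem 2

We prove the upper bounds in a pointwise form. Let $s(x)=\max_j\log(1/x_j)$. For every $f\in\mathrm{Lip}$ we construct $P\in\mathcal V_k$ with
$$|f(x)-P(x)|\le Ck^{-2\gamma}\min\{1+s(x),\log k\}^{\frac12-\gamma}.\tag{4}$$
Since $s\in L^p(\mathcal X)$ for $p<\infty$, this gives both upper bounds. Step 1 shows that certain monomials with large exponents are exponentially close to $\mathcal V_k$. Step 2 builds $P$ from them. Steps 3 and 4 prove the lower bounds by constructing an annihilating measure.

**Step 1: Monomials with large exponents.** We claim that for all $d\ge1$, $k^{2/3}\log k\le T\le k$ and $\alpha\in[T,3T]^d$,
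$$\operatorname{dist}_\infty(x^\alpha,\mathcal V_k)\le Ce^{-cD_0},\qquad D_0=(k^2/T)^{\frac{d+1}{2d}}.\tag{5}$$

We use two standard facts. First, an interval $I$ of length at most 1 contains $3\pi^{-2}k^2|I|+O(k\log k)$ fractions of denominator at most $k$. Second, if $\varphi$ is holomorphic on $\mathbb H$, bounded by 1, and has distinct zeros $t_i\in(0,t)$, then
$$|\varphi(t)|\le\prod_i\frac{t-t_i}{t+t_i}\le e^{-\sum t_i/t}.$$
Let $F$ be a transform for $\mathcal V_k$. For $d=1$, these facts applied to its zeros in $[\frac12,1]$ give (5).

Now let $n=d-1\ge1$, $H=\lfloor(k^2/T)^{n/(2d)}\rfloor$ and $\delta=H^{-d/n}$. Then $H\to\infty$, and
$$H\le k^{2/3},\qquad \frac{k^2}{HT}\asymp D_0,\qquad D_0\delta\asymp H^{1/n},\qquad \frac1T\le\delta\le Ck^{-1/2}.$$
Put $\tau=\alpha_d$ and $G(\zeta)=F(\tau\zeta,\tau)$ for $\zeta\in\mathbb H^n$. It suffices to bound $G$ on $[\frac13,3]^n$.

Let $v=(v',q)$ be a good vector in the sense of Lemma 2, with lattice $L_v$ and matrix $U$. Put $\theta=1/(2d)$. Choose $a_0\in\theta v'/q+L_v$ within $CH^{-1/n}$ of $\theta\mathbf 1$. For $\nu=\lfloor cH^{1/n}\rfloor$ with $c$ small, the points
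$$a=(a_0+H^{-1/n}Um,\ \theta),\qquad m\in\{0,\dots,\nu-1\}^n,$$
lie in $[\theta/2,3\theta/2]^d$. By the definition of $L_v$, each has the form $a=b+t_av$ with $b\in\mathbb Z^d$ and $t_a\in\mathbb R$.

Let $t_0=1/(32dH)$. For $t\in[t_0,2t_0]$, the point $a+tv$ lies in the simplex. It belongs to $\Lambda_k$ whenever $t_a+t$ has denominator at most $k$. So $t\mapsto F(a+tv)$, which is bounded by 1 on $\mathbb H$, has at least $ck^2/H$ zeros in $[t_0,2t_0]$. At $t=(\tau-\theta)/q\asymp T/H$, its modulus is therefore at most $e^{-cD_0}$. In other words,
$$\Big|G\Big(\zeta_v+\frac{Um}{\tau H^{1/n}}\Big)\Big|\le e^{-cD_0}\ \text{ for all such }m,\qquad \zeta_v=\frac{a_0+(\tau-\theta)v'/q}{\tau}=\frac{v'}q+O(1/T).$$

Apply Lemma 1 to $w\mapsto G(\zeta_v+Uw)$ on a polydisc of radius $C\delta$, with the nodes $m/(\tau H^{1/n})$. The nodes are $k^{-C}$-separated, so the Lagrange interpolant is at most $k^{C\nu}e^{-cD_0}$ there. Write $G_r^*(\xi)=\max_{w\in\mathbb C^n,|w|\le r}|G(\xi+w)|$. With $r=C\delta$ we obtain
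$$|G(\xi)|\le C3^{-\nu}G^*_r(\xi)+k^{C\nu}e^{-cD_0}\qquad(\xi\in\mathbb R^n,\ |\xi-v'/q|\le\delta).$$

By Lemma 2, these $\xi$ fill a subset of $[\frac13,3]^n$ of measure at least $cH^d\delta^n=c$ as $v$ varies. Moreover, $\nu\asymp D_0r\to\infty$ and $\nu\log k=o(D_0)$. Hence Lemma 4 applies with $D=cD_0$, and (5) follows.

**Step 2: Lipschitz targets.** First let $d\ge1$ and let $f$ be anchored. Put $A_j=2^j$ for $0\le j\le J$, where $J$ is minimal with $A_J\ge4\log k$. Put $N_j=\lfloor\epsilon(k^2A_j)^\gamma\rfloor$, with $\epsilon$ a small constant.

At level $j$, use the variables $t_i=x_i^{1/A_j}=\cos^2(\vartheta_i/2)$. Since $|dx_i/d\vartheta_i|\le\sqrt{A_j}$, the function $f$ is $C\sqrt{A_j}$-Lipschitz in $\vartheta$. It is also even and periodic in each $\vartheta_i$. Jackson's theorem gives a polynomial $p_j$ of degree at most $N_j/2$ in each $t_i$ with
$$\|f-p_j\|_\infty\le Ce_j,\qquad e_j=\sqrt{A_j}/N_j\asymp k^{-2\gamma}A_j^{\frac12-\gamma}.$$

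Let $\chi_j=\prod_i\Pr[\mathrm{Bin}(2N_j,t_i)\ge N_j]$. This polynomial in $t$ has exponents in $[N_j,2N_j]^d$ and values in $[0,1]$. If $A_j\ge4s(x)$, then all $t_i\ge3/4$, and Hoeffding's inequality gives $1-\chi_j(x)\le de^{-N_j/4}$. Define
$$Q=\chi_Jp_J+\sum_{j=1}^J\chi_j(p_{j-1}-p_j).$$

A term containing $\chi_j$ is a polynomial in $t=x^{1/A_j}$ with exponents in $[N_j,3N_j]^d$, bounded by $C$ on the cube. The absolute values of its coefficients therefore sum to at most $C_1^{N_j}$, where $C_1$ is independent of $\epsilon$ for large $k$. Its monomials are $x^\alpha$ with $\alpha\in[T_j,3T_j]^d$ and $T_j=N_j/A_j$. Since $\frac23<2\gamma\le1$, the estimate (5) applies. Since $(1-\gamma)\frac{d+1}{2d}=\gamma$, it applies with $D_0\ge(k^2A_j)^\gamma\ge N_j/\epsilon$. For small $\epsilon$ we conclude that
$$\operatorname{dist}_\infty(Q,\mathcal V_k)\le C(J+1)e^{-N_0}.$$

On the other hand,
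$$f-Q=(f-p_0)+(1-\chi_J)p_J+\sum_{j=1}^J(1-\chi_j)(p_{j-1}-p_j).$$
Levels with $A_j\ge4s(x)$ contribute $O(Je^{-N_0/4})$. If $A_J<4s(x)$, then $\min_ix_i<1/k$, so anchoring gives $|p_J(x)|\le C/k+Ce_J$. Consequently,
$$|f-Q|(x)\le Ce_0+C\sum_{j\le J:\ A_j<4s(x)}e_j .$$
For $d\ge2$ we have $\gamma<\frac12$, so the sum is geometric and gives (4). For every $d\ge1$ it is at most $Ck^{-2\gamma}\log k$.

For general $f$, apply this to each $f_S$. As $\gamma$ decreases strictly with the dimension, the pieces with $|S|<d$ contribute $o(k^{-2\gamma})$. This proves (4).

**Step 3: An annihilating measure.** Let $1\le A\le\log k$. All constants below are independent of $A$. Put
$$\sigma=(1,\tfrac1A,\dots,\tfrac1A),\qquad\Omega=\{z:\operatorname{Re}z_j\ge-\sigma_j\ \text{for all } j\},\qquad B=\lceil(k^2A)^{\frac1{3d+1}}\rceil,\qquad Y_0=\frac{B^{d+1}}{\sqrt A} .$$
Then $Y_0\asymp k^{2\gamma}A^{\gamma-\frac12}$ and $k^2/B^{d-1}\asymp Y_0^2$.

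A *hyperplane of height at most $B$* is a set $\{h_0+\sum h_jz_j=0\}$ with integers $|h_j|\le B$, not all zero. By Lemma 5, the points of $\Lambda_k$ lying on no such hyperplane are $1/M$-separated, with $M\asymp Y_0^2$. Let $F_1$ be the function given by Lemma 7 for these points. Let $F_0$ and $z^*=\sigma+iy^*$ be given by Lemma 6. Define
$$F(z)=F_0(z)F_1(z)\prod_{j=1}^d\Big(2+\frac{z_j-iy^*_j}{\sigma_j}\Big)^{-2}.$$
Then $F$ vanishes on $\Lambda_k$. Since $|y_1^*|^2\asymp M$, we also have $|F(z^*)|\ge c$.

The product $F_0F_1$ is holomorphic and bounded by $C$ on $\Omega$. By the Paley–Wiener theorem and Fourier inversion, in the interior of $\Omega$,
$$F(z)=\int_{\mathbb R_+^d}e^{-(z+\sigma)\cdot s}h(s)\,ds,\qquad\|h\|_\infty\le\int|F(-\sigma+iy)|\,dy\le C\prod_j\sigma_j .$$
Substituting $x=e^{-s}$ gives $F(z)=\int x^zg\,d\pi_A$. Here $|g|\le C$, and $\pi_A=\prod_j\sigma_jx_j^{\sigma_j-1}dx_j$ is a probability measure on $\mathcal X$. The measure $g\,d\pi_A$ annihilates $\mathcal V_k$, so
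$$\|x^{z^*}-P\|_{L^1(\pi_A)}\ge|F(z^*)|/C\ge c_0\qquad\text{for all }P\in\mathcal V_k,\tag{6}$$
with a constant $c_0>0$.

**Step 4: Hard targets.** For $A=1$, the measure $\pi_A$ is Lebesgue measure and $x^{z^*}$ is $CY_0$-Lipschitz. Taking its real or imaginary part in (6) gives
$$\mathcal E_p(\mathcal V_k)\ge\mathcal E_1(\mathcal V_k)\ge c/Y_0\asymp k^{-2\gamma}.$$

For the uniform norm, take $A=\epsilon\log k$ and
$$f(x)=x_1^{z_1^*}\prod_{j\ge2}\max(x_j,B^{-1/3})^{z_j^*}.$$
Where $f$ differs from $x^{z^*}$, both have modulus at most $B^{-1/(3A)}\le e^{-c/\epsilon}$. For small $\epsilon$, (6) therefore gives $\operatorname{dist}_\infty(f,\mathcal V_k)\ge c_0/2$. By Lemma 6, $|\partial_1f|\le|z_1^*|\le CY_0$, and $|\partial_jf|\le|z_j^*|B^{1/3}\le CY_0$ for $j\ge2$. Hence
$$\mathcal E_\infty(\mathcal V_k)\ge c/Y_0\asymp k^{-2\gamma}(\log k)^{\frac12-\gamma}.\qquad∎$$

### A.4 Proof of Proposition 2

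We may increase $M$ by a constant factor, and so assume that it is large. Repeat Steps 3 and 4 with $A=1$, $F_0=1$, $y^*=(\sqrt M,0,\dots,0)$, and the function $F_1$ given by Lemma 7 for $Z$. ∎

### A.5 Omitted Results

**Lemma 1** (Interpolation remainder). *Let $g$ be holomorphic near $\{|w|\le r\}\subset\mathbb C^n$. Let $Ig$ be its tensor-product Lagrange interpolant on a product grid in $\{|w|\le r/8\}$ with $\nu$ nodes per coordinate. Then $|g-Ig|\le C3^{-\nu}\max_{|w|\le r}|g|$ on $\{|w|\le r/8\}$.*

*Proof.* Let $\pi_j$ be the monic polynomial whose roots are the nodes of coordinate $j$. The formulas of Cauchy and Hermite give
$$(g-Ig)(w)=\frac1{(2\pi i)^n}\oint_{|\omega_j|=r}g(\omega)\Big[1-\prod_j\Big(1-\frac{\pi_j(w_j)}{\pi_j(\omega_j)}\Big)\Big]\prod_j\frac{d\omega_j}{\omega_j-w_j},$$
and $|\pi_j(w_j)/\pi_j(\omega_j)|\le(2/7)^\nu$. ∎

**Lemma 2** (Good directions). *Consider $v=(v',q)\in\mathbb Z^{n+1}$ with $H\le q\le2H$ and $v'\in[q,2q)^n$, and let $L_v=\mathbb Z^n+\mathbb Zv'/q$. Call $v$ good if it is primitive and every nonzero vector of $L_v$ has norm at least $q^{-1/n}/6$. For large $H$:*

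1. *There are at least $cH^{n+1}$ good vectors, and their points $v'/q$ are $cH^{-1-1/n}$-separated.*
2. *For good $v$ there is a matrix $U$ with $\|U\|,\|U^{-1}\|\le C$ and $H^{-1/n}U\mathbb Z^n\subset L_v$.*

*Proof.* Fix $q$ and let $\eta=q^{-1/n}/6$. A nonzero vector of $L_v$ shorter than $\eta$ is congruent to $jv'/q$ modulo $\mathbb Z^n$ for some $1\le j<q$. Its entries are multiples of $g/q$, where $g=\gcd(j,q)$, so $g\le\eta q$. For such $j$, at most $g(2\eta q/g+1)\le3\eta q$ values of $v_i$ put $jv_i/q$ within $\eta$ of an integer. Hence at most $q(3\eta q)^n\le q^n/2$ choices of $v'$ produce a short vector. The proportion of primitive vectors tends to $1/\zeta(n+1)>0.6$, which gives the count.

For distinct good $v,\tilde v$, the vector $\tilde qv'/q-\tilde v'$ is a nonzero element of $L_v$. This gives the separation.

Finally, $L_v$ has covolume $1/q$. By Minkowski's second theorem it contains $n$ independent vectors of length at most $CH^{-1/n}$. Their determinant has modulus at least $1/q$. Take these vectors, multiplied by $H^{1/n}$, as the columns of $U$. ∎

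**Lemma 3** (Local growth). *For a nonzero polynomial $P$ of degree at most $m$ on $\mathbb C^n$ and $r,t>0$, the set $\{\xi\in[0,3]^n:P_r^*(\xi)>e^t|P(\xi)|\}$ has measure at most $Cmr/t$.*

*Proof.* Let $u_j(z)$ be the maximum of $\log|P(z+w)|$ over $|w|\le r$ with $w_{j+1}=\dots=w_n=0$. Then $\log P^*_r-\log|P|=\sum_j(u_j-u_{j-1})$. By Fubini's theorem it suffices to prove a weak-type bound for $u_j-u_{j-1}$ in the variable $z_j$.

For almost every choice of the other real coordinates, $u=u_{j-1}$ is subharmonic in $z_j$, is not identically $-\infty$, and is at most $m\log^+|z_j|+O(1)$. Its Riesz measure $\mu$ therefore has mass at most $m$, and for almost every real $x$,
$$u(x+w)-u(x)=\int\log\frac{|x+w-a|}{|x-a|}\,d\mu(a).$$
Put $\tilde a=\operatorname{Re}a-i(|\operatorname{Im}a|+2r)$. For $|w|\le r$ we have $|x+w-a|\le|x+w-\tilde a|$. Using $\log|1+\zeta|\le\operatorname{Re}\zeta+|\zeta|^2/2$, we get
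$$\max_{|w|\le r}u(x+w)-u(x)\le\int\log\frac{|x-\tilde a|}{|x-a|}\,d\mu+\frac{r^2}2\int\frac{d\mu}{|x-\tilde a|^2}+r\Big|\int\frac{d\mu}{x-\tilde a}\Big|.$$
The first two terms are nonnegative, with integrals over $\mathbb R$ at most $2\pi mr$ and $\pi mr/4$. The imaginary part of $\int d\mu/(x-\tilde a)$ has $L^1$ norm at most $\pi m$. The real part is its Hilbert transform, up to sign. Markov's inequality and the weak $(1,1)$ bound for the Hilbert transform complete the proof. ∎

**Lemma 4** (Schwarz lemma for approximate zeros). *Let $G$ be holomorphic and bounded by 1 on $\mathbb H^n$. Suppose that*
$$|G(\xi)|\le e^{-Dr}G_r^*(\xi)+e^{-D}$$
*on a set $E\subset[\frac13,3]^n$ of measure at least $\kappa>0$, where $Dr\ge2$ and $r\le r_0(n,\kappa)$. Then $|G|\le Ce^{-cD}$ on $[\frac13,3]^n$, with constants depending only on $n$ and $\kappa$.*

*Proof.* Put $\kappa'=3^{-n}\kappa$. Divide $[\frac13,3]^n$ into cubes of a fixed side $\rho\le\kappa'/(48n)$, and set $r_0=\rho/2$. Some cube $Q$ satisfies $|E\cap Q|\ge\kappa'|Q|$.

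Let $P$ be the Taylor polynomial of $G$ of degree $m=\lfloor\epsilon D\rfloor$ at the center of $Q$. Cauchy's estimates give $|G-P|\le(3\rho)^m$ on the polydisc of radius $\rho$ about this center. For small $\epsilon$ we also have $e^{-D}\le(3\rho)^m$, so
$$|P|\le e^{-Dr}P_r^*+3(3\rho)^m\quad\text{on }E\cap Q.$$
By Lemma 3, $P_r^*\le e^{Dr/2}|P|$ outside a set of measure at most $C\epsilon$, which we can make smaller than $\kappa'|Q|/2$. Hence $|P|\le5(3\rho)^m$ on a set $E'\subset Q$ with $|E'|\ge\kappa'|Q|/2$.

The inequality of Brudnyi and Ganzburg (1973) states that $\sup_Q|p|\le(4n|Q|/|E'|)^m\sup_{E'}|p|$ for real polynomials $p$ of degree at most $m$. Applied to the real and imaginary parts of $P$, it gives $|G|\le C2^{-m}$ on $Q$. To pass to $[\frac13,3]^n$, apply the two-constants theorem in each variable in turn, in $\mathbb H$ slit along the corresponding side of $Q$. ∎

**Lemma 5** (Clusters lie on low hyperplanes). *The points of $\Lambda_k$ lying on no hyperplane of height at most $B$ are $cB^{d-1}/k^2$-separated.*

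*Proof.* Let $\alpha=a/q$ and $\beta=b/q'$ be distinct points of $\Lambda_k$. The integer vectors $(q,a)$ and $(q',b)$ span a parallelogram of area at most $Ck^2|\alpha-\beta|$. A primitive sublattice of $\mathbb Z^{d+1}$ and its orthogonal lattice have equal covolume. So the integer vectors orthogonal to both form a lattice of rank $d-1$ and covolume at most this area. By Minkowski's theorem, it contains a nonzero vector of length at most $C(k^2|\alpha-\beta|)^{1/(d-1)}$. If this is at most $B$, then both points lie on a hyperplane of height at most $B$. ∎

**Lemma 6** (Vanishing on low hyperplanes). *In the notation of Step 3, there are a rational function $F_0$ without poles in $\Omega$ and a point $z^*=\sigma+iy^*$ such that:*

1. *$|F_0|\le C$ on $\Omega$, and $F_0(z^*)=1$.*
2. *$F_0$ vanishes in $\Omega$ on every hyperplane of height at most $B$.*
3. *$|y_1^*|\asymp Y_0$, and $|y_j^*|\le CY_0B^{-1/3}$ for $j\ge2$.*

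*Proof.* Let $\ell$ range over the $N'=(2B+1)^d$ forms $h_0+\sum_{j\ge2}h_jz_j$ with integers $|h_j|\le B$. For a large integer constant $K$, put
$$N=2BN',\qquad T=N/A,\qquad Y=\sqrt{KNT}\asymp Y_0 .$$
Note that $N'\log k=o(T)$, $B=o(T)$ and $T\le\min(N,Y)$. Let $R_0$ be the multiple of $\prod_{\ell\ne0}\ell$ whose maximum modulus on the unit polydisc is 1. Define
$$R_1=\prod_\ell\prod_{m=1}^B\Big(1-\frac{\ell^2}{m^2z_1^2}\Big),\qquad W=\Big(\frac{z_1}{z_1+T}\Big)^{KN}\Big(1+\frac{z_1}Y\Big)^{-\lceil T\rceil},\qquad V=\prod_{j\ge2}\Big(1+\frac{z_j}T\Big)^{-KN},$$
and $\Psi=R_0R_1WV$. The function $\Psi$ is rational, has no poles in $\Omega$, and tends to 0 at infinity in $\Omega$. It vanishes on the required hyperplanes: $R_0$ handles $h_1=0$, and $z_1^NR_1$ handles $h_1\ne0$.

We locate the maxima of $|\Psi|$ on $\Gamma_\pm=\pm\sigma+i\mathbb R^d$. Write $z=\pm\sigma+iy$ and $\rho=|(y_2,\dots,y_d)|_2/T$. Constants in (7)–(9) do not depend on $K$.

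*Bounds on the factors.* Since $\sigma_j/T=1/N$ for $j\ge2$, and $R_0$ has degree less than $N'$,
$$|V|\le C^K(1+\rho^2)^{-KN/2},\qquad|R_0|\le(1+T\rho)^{N'}\le k^{CN'}(1+\rho^2)^N.\tag{7}$$
Since $\operatorname{Re}z_1=\pm1$,
$$1+\frac{T^2}{2|z_1|^2}\le\Big|\frac{z_1+T}{z_1}\Big|^2\le1+\frac{2T^2}{|z_1|^2}.\tag{8}$$
We claim that
$$|R_1|\le\begin{cases}(CT/|z_1|)^N(1+\rho^2)^N,&|z_1|\le T,\\ e^{CN'}(1+\rho^2)^{CN},&|z_1|\ge T.\end{cases}\tag{9}$$

To see this, let $\xi=\ell/z_1$. We have $|\ell|\le dB(1+T\rho)$ and $|\operatorname{Re}\ell|\le dB$. The inequality $B!\ge(B/e)^B$ gives
$$\prod_{m\le B}|1-\xi^2/m^2|\le(e+e|\xi|/B)^{2B}.$$
This proves (9) when $|z_1|\le T$ or $\rho\ge1/(4d)$. In the remaining case, $|\xi|\le dB(1/T+\rho)\le B/2$ and $|\operatorname{Im}\xi|\le(dB+|\xi|)/T\le1$. Euler's product for the sine then gives
$$\prod_{m\le B}\Big|1-\frac{\xi^2}{m^2}\Big|=\Big|\frac{\sin\pi\xi}{\pi\xi}\Big|\prod_{m>B}\Big|1-\frac{\xi^2}{m^2}\Big|^{-1}\le e^{\pi+2|\xi|^2/B}\le e^{C+CB\rho^2}.$$
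Multiplying over $\ell$ completes the proof of (9).

*Location of the maxima.* The second factor of $W$ is at most $C$. Fix $K$ large. By (7)–(9), for large $k$,
$$|\Psi|\le e^{-5N}\ \text{ if }|z_1|\le T,\qquad|\Psi|\le k^{CN'}|W(z_1)|(1+\rho^2)^{-N}\ \text{ if }|z_1|\ge T.\tag{10}$$

By Chebyshev's growth inequality for polynomials, there are $y_2,\dots,y_d\in[-1,1]$ at which $|R_0|\ge e^{-CN'}$. There $|V|\ge c$. If also $|z_1|\ge T$, then every $|\xi|\le\frac12$, so $|R_1|\ge(2/\pi)^{N'}$. Hence
$$\max_{y_2,\dots,y_d}|\Psi|\ge e^{-CN'}|W(z_1)|\qquad(|z_1|\ge T).\tag{11}$$

At $y_1=Y$, (8) gives $|W|\ge e^{-2T}$. So the maximum of $|\Psi|$ on each of $\Gamma_\pm$ is at least $e^{-3T}$. By (10), a maximum point has $|z_1|\ge T$ and $|W|\ge e^{-4T}$. But (8) gives $|W|\le C\exp(-TY^2/(8|z_1|^2))$ for $|z_1|\ge T$, and $|W|\le(Y/|y_1|)^T$ for $|y_1|\ge Y$. Therefore $|y_1|\asymp Y$ at a maximum point.

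Comparing (10) with (11) at the same $z_1$ gives $(1+\rho^2)^N\le k^{CN'}$ at a maximum point. Hence $\rho\le B^{-1/3}$, and so $|y_j|\le YB^{-1/3}$ for $j\ge2$.

*Comparison of the maxima.* Let $\varphi$ be a rational function of one variable that vanishes at infinity and has denominator $\prod_i(z+P_i)$, with all $P_i\ge2$. Let $0<\varsigma\le1$. The maximum principle for $\varphi(z)\prod_i\frac{z+P_i}{z-P_i-2\varsigma}$ on $\operatorname{Re}z\le\varsigma$ gives
$$|\varphi(-\varsigma+iy)|\le\exp\Big(\sum_i\frac{C\varsigma P_i}{P_i^2+y^2}\Big)\sup_{\operatorname{Re}z=\varsigma}|\varphi| .$$
Start at a maximum point on $\Gamma_-$, and apply this first in $z_1$ and then in the other variables. Since $|y_1|\asymp Y$, the total exponent is at most
$$C\Big(\frac{KNT}{Y^2}+\frac TY+\frac{KN}{AT}\Big)\le C.$$
By the maximum principle in each variable, $\sup_\Omega|\Psi|=\max_{\Gamma_-}|\Psi|\le C\max_{\Gamma_+}|\Psi|$. Take $z^*$ to be a maximum point on $\Gamma_+$, and $F_0=\Psi/\Psi(z^*)$. ∎

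**Lemma 7** (Vanishing on a separated set). *Let $M\ge1$ and let $Z\subset[0,1]^d$ be $1/M$-separated. There is a function $F_1$, holomorphic near $\{\operatorname{Re}z_j\ge-1\text{ for all }j\}$ and bounded by 2 on this set, that vanishes on $Z$. On this set, $|F_1(z)|\ge e^{-CM/y_1^2}-e^{-M}$ whenever $z_1=1+iy_1$.*

*Proof.* Let $b(\zeta)=\zeta/(\zeta+4)$, applied coordinatewise to vectors. Then $|b|\le1$ for $\operatorname{Re}\zeta\ge-1$, and $b(Z)\subset[0,\frac15]^d$ is $c/M$-separated. Put
$$\phi(w)=\prod_j\Big(\frac{\sin K_1Mw_j}{K_1Mw_j}\Big)^{d+1}.$$
For real $w$ we have $|\phi(w)|\le(K_1M|w|)^{-d-1}$. For a large constant $K_1$, the matrix $(\phi(a-a'))_{a,a'\in b(Z)}$ therefore has unit diagonal and absolute off-diagonal row sums at most $\frac12$.

Consequently, for any integer $m\ge1$, some $L(w)=\sum_ac_a\phi(w-a)$ with $|c_a|\le2\cdot5^{-m}$ agrees with $w_1^m$ on $b(Z)$. Since $Z$ has at most $CM^d$ points, $|L|\le e^{CM}5^{-m}$ on the unit polydisc. Choose $m=\lceil K_2M\rceil$, with $K_2$ a constant large enough that this is at most $e^{-M}$, and set
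$$F_1(z)=b(z_1)^m-L(b(z)).$$
The lower bound follows from $|b(1+iy_1)|^m=\big(1+\frac{24}{1+y_1^2}\big)^{-m/2}\ge e^{-12m/y_1^2}$. ∎
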